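# Fading synaptic traces can make a finite cue permanent in a reduced ring model of working memory

Claude

*Autonomous unpublished manuscript*

## Summary

Noise makes a bump attractor wander away from a remembered target. Synaptic facilitation slows this wandering, and we ask whether it can stop it. We study the low-dimensional equation for a bump on a ring, with sinusoidal attraction and non-saturating facilitation made of exponentially decaying components of total strength $k$. For noise amplitude $\sigma$, we prove that some choice of components turns a cue of finite duration into a permanent memory if and only if $k>\sigma^2$. Above this threshold we construct a cascade of infinitely many widely separated timescales that starts from unfacilitated synapses and hands the target to ever slower traces. At all long delays, the response distribution is within a prescribed distance of a von Mises law centered on the target. In this cascade, the strength due to activity older than $t$ is $t^{-1/2+o(1)}$. The exponent is optimal: if that strength is $O(\sqrt{(\log t)/t})$, every finite cue is forgotten. The cascade also shows permanent interference, since a sufficiently late second cue of fixed strength and duration is eventually overridden by the first.

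**Keywords:** working memory; interference; facilitation; consolidation; self-attracting diffusion

## Introduction

Continuous attractor networks store an angle as the position of a bump of activity [1]. Because no position is preferred, noise accumulates along the ring and recall degrades [2]. Facilitation opposes this by attracting the bump to places it has recently occupied [3]. Kilpatrick [4] showed that the same attraction reproduces the bias toward previous targets seen in monkeys [5], and that it splits memory degradation into a fast and a slow phase. That paper also raises the possibilities that recall errors saturate and that slower plasticity contributes. Later calculations, with finitely many synaptic timescales, find a reduced but positive diffusion coefficient [6,7].

Can fading traces of bounded total strength make the error saturate at a level better than chance? Cascades of timescales prolong the storage of random patterns in synapses [8], but an analog memory faces two further obstacles. A finite cue barely affects the slow traces, so they must be written by the wandering bump itself. Also, the attraction is bounded, so noise carries the bump around the ring infinitely often, and the synapses record these excursions too.

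We determine the exact total strength at which both obstacles can be overcome in the reduced bump equation, and the fastest power-law order at which the traces can fade.

The closest rigorous work concerns self-attracting diffusions on the circle. Gauthier [9] proved convergence when traces never decay, so that their strength grows without bound. Benaïm, Ledoux and Raimond [10] divided the accumulated trace by the elapsed time. They found the threshold and the von Mises law that appear below, for a rule that changes with the age of the memory. Our synapses have bounded strength and fixed kinetics.

For discrete chains with fading dependence on the past, Bramson and Kalikow [11] used separated scales to preserve the influence of an infinite past. The exponent $1/2$ is critical in that problem [12,13]. We borrow the idea of separated scales. Here, however, a continuous quantity must be written into blank synapses in finite time, at any strength above the exact threshold.

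## Results

### Bump motion with many facilitation timescales

A *cascade* is a finite or countable family of strengths $w_j>0$ and timescales $\tau_j$, with $\inf_j\tau_j>0$ and total strength $k=\sum_jw_j<\infty$. Define

$$K(t)=\sum_j\frac{w_j}{\tau_j}e^{-t/\tau_j},\qquad \mathcal A(t)=\int_t^\infty K,\qquad G(t)=1+\int_0^t\mathcal A .$$

Thus $\mathcal A(t)$ is the strength due to activity older than $t$. Synapses are unfacilitated at time $-T_C$, and a cue holds the bump at the target $\theta_*$ during $[-T_C,0]$. Afterward,

$$d\theta_t=-\Big[\int_{-T_C}^tK(t-r)\sin(\theta_t-\theta_r)\,dr\Big]dt+\sigma\,d\xi_t, \tag{1}$$

where $\xi$ is a standard Wiener process.

The sine is the potential gradient derived in [4] for cosine connectivity and a Heaviside firing rate, in the limit of zero firing threshold. We neglect synaptic saturation and keep the whole history of the bump, which [4] summarizes by two positions. All our results concern Eq. (1).

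With $X=e^{i\theta}$, Eq. (1) is the case $h=0$ of

$$d\theta=\operatorname{Im}[(Z+h)\bar X]\,dt+\sigma\,d\xi,\qquad Z=\sum_jw_jy_j,\qquad \tau_j\dot y_j=X-y_j, \tag{2}$$

with initial traces $y_j(0)=(1-e^{-T_C/\tau_j})e^{i\theta_*}$. We measure recall by $\mu(t)=\mathbb E\cos(\theta_t-\theta_*)$, and call the memory *permanent* if $\liminf_{t\to\infty}\mu(t)>0$.

### A finite cue can be stored permanently

Let $\rho(x)$ be the mean of $\cos\theta$ under the density proportional to $e^{x\cos\theta}$. This function is strictly concave for $x>0$ and has slope $1/2$ at zero [14]. For $k>\sigma^2$ there is therefore a unique $m_*>0$ with $m_*=\rho(2km_*/\sigma^2)$. Let $\Pi_{\theta_*}$ be the law with density proportional to $\exp[2km_*\cos(\theta-\theta_*)/\sigma^2]$, and let $d_{TV}$ denote total variation distance.

**Theorem 1.** *Let $0<\sigma_1\le\sigma_2<\sqrt k$ and $\delta>0$. There exist an infinite cascade of total strength $k$, with $\mathcal A(t)=t^{-1/2+o(1)}$, and a cue duration $T_C<\infty$, such that for every $\sigma\in[\sigma_1,\sigma_2]$ and every target,*

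$$\limsup_{t\to\infty}d_{TV}\big(\operatorname{law}(\theta_t),\Pi_{\theta_*}\big)\le\delta. \tag{3}$$

*In particular, $\liminf\mu(t)\ge m_*-2\delta$.*

One cascade serves a whole range of noise levels, and nothing in it depends on the target.

The mechanism is recursive. The bump and its traces up to level $n$ move as a single particle with friction proportional to $w_n\tau_n$. This particle is slow enough to write the next trace before it has wandered far. The next trace is much weaker, but it then confines the particle and raises the friction again. The Methods make this description precise and show that the errors of successive transfers are summable.

### Weak or quickly fading facilitation loses every cue

**Theorem 2.** *Consider any cascade, any $\sigma>0$ and any $T_C<\infty$.*

*(a) If $k\le\sigma^2$, then $\mu\ge0$ and $T^{-1}\int_0^T\mu(t)\,dt\to0$.*

*(b) There is a constant $C$, independent of $t$, such that*

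$$d_{TV}\big(\operatorname{law}(\theta_t),\text{uniform}\big)\le C\Big(\int_0^tG^{-2}\Big)^{-1/2}.$$

Together, the theorems show that **a cascade of strength $k$ with permanent memory of a finite cue exists exactly when $k>\sigma^2$.**

Part (b) excludes permanence whenever $\int_0^\infty G^{-2}=\infty$. This covers every finite cascade, and every cascade with $\mathcal A(t)=O(\sqrt{(\log t)/t})$, however weak the noise. The exponent in Theorem 1 therefore cannot be improved.

### The first target outlasts later cues

We model a second cue at $\theta_{**}$ by adding the drift $-I_0\sin(\theta_t-\theta_{**})$ during $[S,S+T]$.

**Corollary.** *Take the cascade and first cue constructed for Theorem 1. Fix $\sigma\in[\sigma_1,\sigma_2]$ and any $I_0,T<\infty$. If $S$ is large enough, then for every $\theta_{**}$, Eq. (3) still holds with the first target $\theta_*$.*

## Discussion

### Saturation of recall errors

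Rotational symmetry, persistent noise and bounded, decaying plasticity do not by themselves force an analog memory to diffuse away. Each timescale in our cascade adds another phase to the two phases of degradation described in [4], and all these phases together contribute a bounded error. The price in this cascade is interference that does not fade with the interval between cues.

### Limitations

Permanence requires infinitely many timescales, and ours are far more widely spaced than those of known synaptic processes. The result establishes what the mechanism can do in principle. We have not proved permanence for pure power-law kernels, for other bump shapes, or for the full neural field with saturating synapses. Nor do we prove that $m_*$ is the best attainable accuracy above threshold.

## Online Methods

By symmetry we set $\theta_*=0$. A *state* consists of $\theta$ modulo $2\pi$ and traces with $|y_j|\le1$.

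### Comparing trajectories

Suppose a process solves Eq. (2) with constant $h$ and an additional bounded adapted drift $e_t$. We call $\|e\|=(\mathbb E\int |e_t|^2dt)^{1/2}$ its *cost*. By Girsanov's theorem, its law has relative entropy at most $\|e\|^2/2\sigma^2$ with respect to the true solution. By Pinsker's inequality, the total variation distance is at most $\|e\|/2\sigma$. We use two instances.

**(G1)** Replacing a moving field $h_t$ by a constant $h_0$ costs at most $\|h-h_0\|$. Changing the initial traces by $\delta_j$ costs at most $\sum_jw_j\sqrt{\tau_j}|\delta_j|$ over the whole future.

**(G2)** Let $\varphi$ be deterministic and Lipschitz, and let $h$ be constant. Then $\theta+\varphi$ solves Eq. (2), from the initial state rotated by $\varphi(0)$, at cost at most

$$\Big(1+\sum_jw_j\tau_j\Big)\|\dot\varphi\|+|h|\,\|\varphi\|.$$

To see this, let $\tilde y_j$ be the traces of $\theta+\varphi$. The difference $\Delta_j=\tilde y_j-y_je^{i\varphi}$ starts at zero and solves $\dot\Delta_j=-\Delta_j/\tau_j-i\dot\varphi y_je^{i\varphi}$. Hence $\|\Delta_j\|\le\tau_j\|\dot\varphi\|$.

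We also use the following *smoothing*. Suppose $x_s-\int_0^sa$ has increments at most $\varepsilon$ over intervals of length at most one. Interpolating this remainder linearly between integer times gives $\hat x$ with $|\hat x-x|\le\varepsilon$ and $|\hat x'-a|\le\varepsilon$.

### Proof of Theorem 2

**Part (b).** We use a slow rotation, as in proofs of the Mermin–Wagner theorem [15]. Given $\vartheta\in[0,2\pi]$, let $\varphi=0$ during the cue and $\dot\varphi=c/G^2$ on $[0,t]$, where $c=\vartheta/\int_0^tG^{-2}$. Then $\theta+\varphi$ solves Eq. (1) with an extra drift satisfying

$$|e_s|\le\dot\varphi(s)+\int_{-T_C}^sK(s-r)[\varphi(s)-\varphi(r)]\,dr .$$

Since $K$ decreases, $s^2K(s)/2\le\int_0^suK(u)\,du\le G(s)$. Since $G$ is concave, $u/G(u)$ increases. Put $H(s)=s^{-1}\int_0^sG^{-1}$. We bound the terms in turn.

- We have $\dot\varphi\le cH$.
- The range $r\in[s/2,s]$ contributes at most $c/G(s/2)\le2cH(s)$.
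- The range $r\in[0,s/2]$ contributes at most $K(s/2)\int_0^su\dot\varphi(u)\,du\le8cH(s)$.
- The cue contributes at most $T_CK(s)\varphi(s)\le CcH(s)$. For $s\ge1$ this follows from $G(s)\le G(1)s$, and for $s\le1$ from $K\le K(0)$.

Hardy's inequality gives $\|e\|\le Cc(\int_0^tG^{-2})^{1/2}$. So the laws of $\theta_t$ and $\theta_t+\vartheta$ are within the stated distance. Averaging over $\vartheta$ proves (b).

**Part (a).** Rescale time so that $\sigma=1$ and $k\le1$. We show that the path law is ferromagnetic in the sense of Ginibre [16].

Write $Z\bar X=U+iV$. The density of the path law on $[0,t]$ with respect to Wiener measure is $\exp(\int V\,d\theta-\frac12\int V^2ds)$. We have

$$dU=V\,d\theta-\tfrac12U\,ds+\operatorname{Re}(\dot Z\bar X)\,ds,\qquad 2V^2=|Z|^2-\operatorname{Re}(Z^2\bar X^2).$$

Up to a constant, the logarithm of the density is therefore

$$U_t+\frac14\int_0^t\operatorname{Re}(Z^2\bar X^2)\,ds+\int_0^t\!\int_{-T_C}^s\mathcal J(s,r)\cos(\theta_s-\theta_r)\,dr\,ds,$$

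where

$$\mathcal J=-\dot K(s-r)+\tfrac12K(s-r)-\tfrac12\int_s^tK(u-s)K(u-r)\,du\ \ge\ \tfrac12(1-k)K(s-r)\ge0.$$

All three terms are nonnegative mixtures of cosines of integer combinations of angles. Products of such mixtures have the same form, and each such cosine has nonnegative Wiener expectation. Expanding the exponential gives $\mu(t)\ge0$ and $\mathbb E\cos(2\theta_t-\theta_r)\ge0$.

By Itô's formula,

$$2\dot\mu(t)=-\mu(t)+\int_{-T_C}^tK(t-r)\big[\mu(r)-\mathbb E\cos(2\theta_t-\theta_r)\big]dr .$$

Hence $\Phi(t)=2\mu(t)+\int_{-T_C}^t\mathcal A(t-r)\mu(r)\,dr$ satisfies $\dot\Phi\le-(1-k)\mu\le0$. Integrating $\Phi\le\Phi(0)$ over $[0,2T]$ gives

$$(G(T)-1)\int_0^T\mu\le2T\Phi(0).$$

This proves (a) if $G$ is unbounded. If $G$ is bounded, (b) applies. ∎

### Construction of the cascade

We first choose a large integer $N$, and then a large $\gamma_0$ depending on $N$. For $n\ge0$ put $\nu=N+n$ and define the following quantities.

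| symbol | description |
|---|---|
| $b_n=e^{-\nu^3}$ | natural size of angular fluctuations |
| $J_n=e^{\nu^{3/2}},\quad\varepsilon_n=J_nb_n$ | allowed loss, and allowed fluctuation |
| $L_n=J_n^4$ | length of an averaging block |
| $t_n=b_n^2\gamma_n^2$ | unit of time at level $n$ |
| $\eta_n=b_n^{3/2}$ | separation from the next trace |
| $w_{n+1}=1/(b_n^2\gamma_n),\quad\tau_{n+1}=t_n/\eta_n$ | strength and timescale of the next trace |
| $\gamma_{n+1}=w_{n+1}\tau_{n+1}$ | its friction |

Set $w_0=k-\sum_{j\ge1}w_j$, which tends to $k$ as $\gamma_0\to\infty$. Set $T_C=\tau_0=\gamma_0/w_0$. The *settling times* are $S_0=\tau_0^{7/4}$ and $S_n=\nu^5\tau_n$ for $n\ge1$.

With $Q_n=b_n/b_{n+1}$, the definitions give

$$w_{n+1}\sqrt{t_n}=\frac{\gamma_n}{\sqrt{t_n}}=\frac1{b_n},\qquad g_n:=\frac{w_{n+2}}{w_{n+1}}=\frac{\tau_{n+1}}{t_{n+1}}=\eta_nQ_n^2, \tag{4}$$

$$\tau_n\le S_n\le b_n^{1.45}t_n,\qquad\sum_{j\le n}w_j\sqrt{\tau_j}\,e^{-t_n/\tau_j}\le b_n^{100}. \tag{5}$$

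We repeatedly use that, for fixed $C,c>0$,

$$\nu^C\ll J_{n+1}/J_n,\qquad J_{n+1}^C\ll Q_n,\qquad Q_n^C\ll b_n^{-c}.$$

From now on, constants in $\lesssim$ and $O(\cdot)$ depend only on $k,\sigma_1,\sigma_2$. Those in $O_N(\cdot)$ may also depend on $N$.

For $\tau_n\le t\le\tau_{n+1}$,

$$w_{n+1}/e\le\mathcal A(t)\le2t^{-1/2}\sum_{j\le n+1}w_j\sqrt{\tau_j}.$$

Here $w_{n+1}\sqrt{\tau_{n+1}}=b_n^{-7/4}$. As $n\to\infty$, $\log(\tau_{n+1}/\tau_n)$ has order $n^3$ and $\log\tau_n$ has order $n^4$. Thus $\mathcal A(t)=t^{-1/2+o(1)}$.

### The induction hypothesis

*Level $n$* is Eq. (2) with only the traces $y_0,\dots,y_n$. A field $h$ is *admissible* for level $n$ if it is adapted to the noise and initial data, is Lipschitz, and satisfies

$$|h|\le2w_{n+1},\qquad|\dot h|\le3w_{n+1}/\tau_{n+1}.$$

The field $\sum_{j>n}w_jy_j$ is admissible. So is $w_{n+1}y_{n+1}+h$ whenever $h$ is admissible for level $n+1$.

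We drop the subscript $n$ when it is clear, and write $s=t/t_n$, $f=h/w_{n+1}$ and $\psi=\arg y_n$. A prime denotes $d/ds$. Given a number $m_n$, call a state *ready* if $\big||y_n|-m_n\big|\le b^{1.4}$.

**Proposition.** *There are $p>0$, independent of $N$, and numbers $m_n\ge m_0/2$ such that the following hold at every level, for every admissible field.*

**(P1)** *From any state, the system is ready at time $S_n$ with probability at least $1-b^{100}$.*

**(P2)** *From a ready state there is a continuous martingale $M$, with $M_0=0$ and*

$$|M_{s+\Delta}-M_s|\le\varepsilon\sqrt\Delta+b/L^2\qquad(0\le s\le s+\Delta\le10L),$$

*such that with probability at least $1-b^{100}$, for all $s\le10L$,*

$$\big||y_n|-m\big|\le2b^{1.4},\qquad\Big|\psi_s-\psi_0-\frac1m\int_0^s\operatorname{Im}(fe^{-i\psi})-M_s\Big|\le\frac b{L^2}.$$

**(P3)** *Let $h$ be constant. Take two states with $\big||y_n|-m\big|\le2b^{1.4}$ whose angles $\psi$ differ by at most $b/L$. Their solutions can be coupled so that, with probability at least $p$, the paths of $\theta$ agree for all $s\ge2$.*

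No statement restricts $\theta$ or the traces below level $n$. This is how the proof accommodates rare excursions of the faster variables.

### The first level

Here $w=w_0$, $\tau=\tau_0$ and $z=y_0+h/w$. The symbol $o(1)$ refers to $\gamma_0\to\infty$ with $N$ fixed. Admissible fields have $h=O_N(\tau^{-1})$ and $\dot h=O_N(\tau^{-3})$.

For frozen $z$, the bump is an elliptic diffusion on the circle, with generator $\mathcal L_z$. The equilibrium mean of $X$ is $F(z)=\rho(2w|z|/\sigma^2)z/|z|$. Let $\chi(\theta,z)$ be a smooth solution of $\mathcal L_z\chi=F(z)-X$. Itô's formula for $\hat z=z+\chi/\tau=re^{i\phi}$ gives

$$d\hat z=\big[F(\hat z)-\hat z+h/w+O(\tau^{-1})\big]\frac{dt}\tau+\frac\sigma\tau\,\partial_\theta\chi\,d\xi .$$

Since $w>\sigma^2$, the function $R(r)=\rho(2wr/\sigma^2)-r$ has positive slope at zero. It has one positive zero, which we call $m_0$, and its slope there is negative.

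**Leaving the origin.** At $z=0$ we have $|\partial_\theta\chi|=2/\sigma^2$. Fix a small $r_1<\min(m_0,1/2)$. On $r\le r_1$, the function $V=(\tau^{-1}+r^2)^{1/2}$ has drift at least

$$\frac c\tau\Big(\frac{r^2}V+\frac1{\tau^2V^3}\Big)-O_N(\tau^{-2})\gtrsim\tau^{-3/2}.$$

So $r$ reaches $r_1$ in expected time $O(\tau^{3/2})=o(S_0)$.

**Radius and angle.** While $r\ge r_1/2$,

$$\begin{aligned}dr&=[R(r)+O_N(\tau^{-1})]\,dt/\tau+O(\tau^{-1})\,d\xi,\\ d\phi&=\Big[\frac{\operatorname{Im}(he^{-i\phi})}{\gamma_0r}+O(\tau^{-2})\Big]dt+O(\tau^{-1})\,d\xi.\end{aligned} \tag{6}$$

By the exponential martingale inequality, with probability $1-o(1)$ the radial noise has increments at most $\tau^{-1/3}$ on all intervals of length at most $\tau$, up to time $\tau^3$. Smooth on the timescale $\tau$ and compare with $\tau\dot r=R(r)$. A radius starting at or above $r_1$ then stays above $r_1/2$. Its distance from $m_0$ never exceeds the initial distance by more than $o(1)$, and is $o(1)$ on $[\tau^{5/4},\tau^3]$. This proves (P1) and the radial part of (P2).

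In units of $t_0$ and from a ready state, the angular drift is $\operatorname{Im}(fe^{-i\psi})/m_0+O(b^{1.4})$. The martingale part satisfies $d\langle M\rangle\lesssim b^2ds$. The exponential martingale inequality on a grid of mesh $L^{-5}$ gives the increment bound in (P2), except with probability $O(L^{12}e^{-cJ^2})$. Stopping $M$ when that bound would first fail proves (P2).

**Coupling.** Run two copies as in (P3) independently until $S_0$. By Eq. (6), their angles move by $o(1)$ in probability. Near $m_0$, the drift of $(r-m_0)^2$ is at most $-c(r-m_0)^2/\tau+C/\tau^2$. Hence, with probability at least $1/2$, both radii end within $C\tau^{-1/2}$ of $m_0$ and the angles differ by at most $2b/L$.

Rotate the second state so that the two traces point the same way. They now differ by $O(\tau^{-1/2})$. Add to one path a shift that decreases from the difference in $\theta$ to zero during one unit of the original time. This changes its trace by $O(1/\tau)$. By (G1), the total cost of comparing the two futures is $O(1)$.

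Two laws of relative entropy $D$ overlap by at least $e^{-D}/2$ [17, Lemma 2.6]. Undoing the rotation over time $t_0$ costs $O(1/L)$, by (G2) and Eq. (4). This proves (P3), with $p\le1/2$ independent of $N$.

### Alignment and mixing within a level

We now assume (P1)–(P3) at level $n$. From here on, $o(1)$ refers to $\nu\to\infty$.

**Lemma 1.** *Let $h$ be admissible, with $f_0$ real and $f_0\ge m/2$. Start from any state.*

*(a) With probability at least $1-b^{99}$, we have $|y_n-m|\lesssim\varepsilon$ for $s\in[L/2,4L]$, and the average $A$ of $X$ over either $[L,2L]$ or $[2L,3L]$ satisfies*

$$|\operatorname{Re}A-m|\lesssim b^{1.4},\qquad|\operatorname{Im}A|\lesssim\varepsilon/\sqrt L .$$

*(b) If $h$ is constant, the laws of $(\theta_s)_{s\ge L}$ from any two states are within $b^{99}$ in total variation.*

**Proof.** We first show that the angle cannot concentrate at the unstable point. For a small constant $c$, let

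$$B=\{|y_n|\ge m/2,\ \operatorname{dist}(\psi,\pi)\le cb\}.$$

Freezing the field for $s\le1$ costs $O(\eta/b)=o(1)$. Apply (G2) with $\varphi$ rising linearly from $0$ to $3cb$ during $s\le1/2$ and then remaining constant. The cost on $s\le1$ is $O(c)$. At $s=1$ the trace $y_n$ has been rotated by $3cb$ up to $o(b)$, so a path ending in $B$ is sent to one ending outside $B$. Thus, from any state,

$$\mathbb P(B\text{ holds at }s=1)\le2/3. \tag{7}$$

Now wait for time $S_n$, reset the clock, and apply (P2). Put $\kappa=f_0/m\ge1/2$ and

$$\tilde\psi_s=\psi_0-\kappa\int_0^s\sin\psi+M_s.$$

Since $|f'|\le3\eta$, we have $|\psi-\tilde\psi|\le2b/L^2$ while the bounds of (P2) hold. Smoothing gives $\hat\psi'=-\kappa\sin\hat\psi+O(\varepsilon)$. So there is $C_1$ such that, once $\psi$ is at distance $C_1\varepsilon$ from $\pi$, it comes within $O(\varepsilon)$ of zero in time $O(\nu^3)$ and stays there.

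Choose $\psi_0\in[0,2\pi]$ and let $u=\tilde\psi-\pi$. Let $\zeta$ be the first time that $|u|\ge2C_1\varepsilon$ or a bound of (P2) fails. Before $\zeta$, the product of $u$ and its drift is at least $u^2/4-Cb^2/L^4$. On $\{\zeta>s\}$, put $\zeta_s=\min(\zeta,s+J^3)$. Itô's formula for $u^2$ gives

$$\mathbb E\Big[\int_s^{\zeta_s}u^2\,\Big|\,\mathcal F_s\Big]\lesssim\varepsilon^2.$$

Before $\zeta$ and outside $B$ we have $|u|\ge cb/2$. Applying Eq. (7) at each time in $[s,\zeta_s]$ yields

$$\tfrac13\mathbb E[\zeta_s-s\mid\mathcal F_s]\le1+\mathbb E\Big[\int_s^{\zeta_s}1_{B^c}\,\Big|\,\mathcal F_s\Big]\lesssim J^2 .$$

So each further interval of length $J^3$ is survived with probability $O(1/J)$, and $\mathbb P(\zeta>L/4)\le b^{100}$. This proves the bound on $y_n$.

Since $X=y_n+\tau_n\dot y_n$, block averages of $X$ and $y_n$ differ by $O(b^{1.45})$. The bound on $\operatorname{Re}A$ follows because $\varepsilon^2\ll b^{1.4}$. The integral of $\kappa\sin\psi$ over a block is an increment of $M-\tilde\psi$, and hence is $O(\varepsilon\sqrt L)$. This bounds $\operatorname{Im}A$ and proves (a).

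For (b), run two copies independently. By the preceding estimates, with probability $1-o(1)$ both angles are within $O(\varepsilon)$ of zero during $[2J^3,3J^3]$. Let $D$ be the difference of their processes $\tilde\psi$, taking representatives near zero. As long as both angles stay there, (P2) holds and $|D|>b/(2L)$, the process $e^{s/5}|D|$ is a supermartingale. With probability $1-o(1)$, the angles therefore come within $b/L$ during the next $\nu^2$ units. We then apply (P3).

An attempt of length $3J^3$, from any pair of states, thus ends with a unit interval of agreement with probability at least $p/2$. Make up to $\lfloor J/3\rfloor$ attempts. After the first success the traces differ by at most $2e^{-t_n/\tau_j}$. By (G1) and Eq. (5), the paths can then be kept equal forever except with probability $O(b^{100})$. ∎

### Writing the next trace

Consider level $n+1$ in an admissible field $h$. Write $w=w_{n+1}$, $\tau=\tau_{n+1}$ and $z=y_{n+1}+h/w$. Level $n$ feels the admissible field $wz$, and

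$$z'=\eta(X-z+a),\qquad a=\frac{h+\tau\dot h}w=\frac hw+O(b^4),\qquad|a|\le3g. \tag{8}$$

**Lemma 2.** *If level $n$ starts ready, the following hold with probability at least $1-b^{97}$.*

*(a) For $\nu^4\tau\le t\le S_{n+1}$, we have $|z-y_n|\lesssim\varepsilon$ and $\big||z|-m\big|\lesssim b^{1.4}$.*

*(b) If $|z(0)|\le b^2$, then $|y_n(t)-y_n(0)|\le b^{1/5}$ for all $t\le S_{n+1}$.*

**Proof.** Cover $[0,S_{n+1}]$ by at most $b^{-2}$ windows of length $10Lt_n$. Use (P1) for readiness at the start of each later window, and (P2) within each window. Outside an event of probability $b^{97}$, smoothing gives $\hat\psi=\psi+O(\varepsilon)$ with

$$\omega:=\hat\psi'=\operatorname{Im}(ze^{-i\hat\psi})/m+O(\varepsilon).$$

The rest of the argument is deterministic.

Put $\hat z=z-(\tau_n/\tau)y_n=z+O(b^2)$. By Eq. (8), $\hat z'=\eta(y_n-\hat z+O(b^{1.4}))$. Writing $\hat ze^{-i\hat\psi}=u+iv$, we obtain

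$$\omega=v/m+O(\varepsilon),\qquad u'=\eta(m-u+O(\varepsilon))+v\omega,\qquad v'=-\eta v-u\omega+O(\eta\varepsilon).$$

Since $v\omega\ge-C\varepsilon^2$ and $\varepsilon^2\ll\eta$,

$$u'\ge\eta(3m/4-u),\qquad v'=-(\eta+u/m)v+O\big(\varepsilon(\eta+|u|)\big). \tag{9}$$

Thus $u\ge m/2$ after time $O(1/\eta)$, and $|v|\lesssim\varepsilon$ after a further $O(\nu^3)$. From then on the angle between $\hat z$ and $y_n$ is $O(\varepsilon)$, so $|\hat z|'=\eta(m-|\hat z|+O(b^{1.4}))$. This proves (a).

In case (b), $|\hat z|\lesssim\eta$ for $s\le1$, and Eq. (9) gives $u\gtrsim\min(\eta s,1)$ for $s\ge1$. Hence $|v|,|\omega|\lesssim\varepsilon$ and $|u'|\lesssim\eta$ throughout.

Up to $s_1=\eta^{-1/2}$, the angle moves by $O(\varepsilon\eta^{-1/2})$. Afterward we use $\omega=-(v'+O(\eta\varepsilon))/u$ and integrate by parts:

$$\Big|\int_{s_1}^s\omega\Big|\lesssim\varepsilon\eta^{-1/2}+\varepsilon\eta\int_{s_1}^su^{-2}\lesssim\varepsilon\eta^{-1/2}+\varepsilon\nu^5\lesssim Jb^{1/4}.$$

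This is $o(b^{1/5})$, and the radius of $y_n$ changes by $O(b^{1.4})$. ∎

### Averaging over the faster variables

A subscript $+$ now denotes level $n+1$. Suppose

$$\big||z(0)|-m\big|\le b^{1.39}/2, \tag{10}$$

with the faster variables arbitrary. Divide time into blocks of duration $Lt_n$, and put $\lambda=\eta L$. Let $z_l=r_le^{i\phi_l}$, $a_l$ and $\mathcal F_l$ refer to the start of block $l$. Let $\zeta$ be the first $l$ with $|r_l-m|>b^{1.39}$.

To define $m_+$, run level $n$ from a fixed reference state in the constant field $wm$. Let $m_+$ be the expected average of $\operatorname{Re}X$ over $s\in[L,2L]$. Lemma 1(a) gives $|m_+-m|\lesssim b^{1.4}$. These differences are summable, so $m_n\ge m_0/2$ for large $N$.

Define residuals $\alpha_l,\beta_l$ by

$$\begin{aligned}\phi_{l+1}-\phi_l&=\lambda\operatorname{Im}(a_le^{-i\phi_l})/m_++\lambda\alpha_l,\\ r_{l+1}-m_+&=(1-\lambda)(r_l-m_+)+\lambda\operatorname{Re}(a_le^{-i\phi_l})+\lambda\beta_l.\end{aligned} \tag{11}$$

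Since $z$ moves by $O(\lambda)$ per block, $|\alpha_l|,|\beta_l|\lesssim1$ for $l<\zeta+2$.

**Lemma 3.** *For $2\le l<\zeta+2$, with expectations conditional on $\mathcal F_{l-2}$,*

$$|\mathbb E\alpha_l|\lesssim L^2\eta\varepsilon,\qquad\mathbb E\alpha_l^2\lesssim\varepsilon^2/L,\qquad|\mathbb E\beta_l|\le b^{1.78},\qquad\mathbb E\beta_l^2\lesssim b^{2.8}.$$

**Proof.** Apply Lemma 1(a), after a rotation, at the start of block $l-2$. Outside an event of probability $b^{99}$, we have $|y_n-z|\lesssim\varepsilon$ on blocks $l-1$ and $l$. Integrating Eq. (8) with $X=y_n+\tau_n\dot y_n$ then gives

$$|z-z_{l-1}|\lesssim\lambda\varepsilon\quad\text{on blocks }l-1\text{ and }l. \tag{12}$$

Let $A$ be the average of $Xe^{-i\phi_{l-1}}$ over block $l$. On the same event,

$$z_{l+1}-z_l=\lambda\big(Ae^{i\phi_{l-1}}-z_l+a_l+O(\lambda\varepsilon)\big).$$

Passing to polar coordinates and using $gb^{1.39}\ll\lambda\varepsilon$,

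$$\alpha_l=\operatorname{Im}A/r_{l-1}+O(\lambda\varepsilon),\qquad\beta_l=\operatorname{Re}A-m_++O(\lambda\varepsilon).$$

Because $\phi_{l-1}-\phi_{l-2}=O(\lambda)$, the variable $A$ obeys the bounds of Lemma 1(a). This gives both second moments.

For the means we use an elementary fact. Suppose two laws are within $d$ in total variation, and a bounded variable has size at most $x$ outside events of probability $q$ under each. Then its two means differ by $O(xd+q)$.

Condition on $\mathcal F_{l-1}$ and freeze the field at $wz_{l-1}$ for two blocks. By (G1) and Eq. (12), the total variation error, averaged given $\mathcal F_{l-2}$, is $O(\sqrt L\lambda\varepsilon/b)$. In the frozen system, apply Lemma 1(b) to the initial state and to its mirror image in the axis of the field. This shows that $\operatorname{Im}A$ has mean $O(b^{99})$. Under both laws, $|\operatorname{Im}A|\lesssim\varepsilon/\sqrt L$ outside probability $b^{99}$. Therefore

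$$|\mathbb E\alpha_l|\lesssim\lambda\varepsilon^2/b+\lambda\varepsilon\lesssim L^2\eta\varepsilon .$$

For the radius, freeze the field at $wme^{i\phi_{l-1}}$ instead. The total variation error is $O(\sqrt L\,b^{0.39})$. By Lemma 1(b), the frozen mean of $\operatorname{Re}A$ is $m_++O(b^{99})$. Under both laws, $|\operatorname{Re}A-m_+|\lesssim b^{1.4}$ outside probability $b^{99}$. Hence $|\mathbb E\beta_l|\lesssim\sqrt L\,b^{1.79}\ll b^{1.78}$. ∎

### Closing the induction

Set the residuals to zero for $l\ge\zeta+2$. For $l\ge2$, center them by subtracting their means given $\mathcal F_{l-2}$. Along each residue class of $l$ modulo $3$, the centered residuals are martingale differences.

We use Freedman's inequality [18] in the following form. If martingale differences are bounded by $B$ and their conditional variances sum to at most $V$, then for $x\ge1$ their sum exceeds $x(\sqrt V+B)$ in absolute value with probability at most $2e^{-x/4}$.

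Take $x=\nu^4$. There are at most $b^{-4}$ blocks before time $10L_+t_+$. The bounds used below for (P2) therefore hold simultaneously, for all intervals of blocks, except with probability $e^{-c\nu^4}\ll b_+^{100}$.

**Proof of (P2).** The initial states in (P2) and (P3) at level $n+1$ satisfy Eq. (10). Iterating Eq. (11), for $l\le\zeta$,

$$r_l-m_+=(1-\lambda)^l(r_0-m_+)+\sum_{j<l}\lambda(1-\lambda)^{l-1-j}\big[\operatorname{Re}(a_je^{-i\phi_j})+\beta_j\big]. \tag{13}$$

The sum is $O\big(g+b^{1.78}+\nu^4(\sqrt\lambda\,b^{1.4}+\lambda)\big)=o(b^{1.45})$. Thus $\zeta$ is not reached, and

$$\big||y_{n+1}(t)|-m_+\big|\le e^{-t/\tau}\big||y_{n+1}(0)|-m_+\big|+b^{1.45}. \tag{14}$$

Since $b^{1.45}\ll b_+^{1.4}$, this gives the radial bound.

An interval of duration $\Delta t_+$ contains $\Delta/(\lambda g)+O(1)$ blocks. By Lemma 3 and Eq. (4), the centered terms $\lambda\alpha_l$ have total conditional variance of order at most

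$$\frac\Delta{\lambda g}\,\frac{\lambda^2\varepsilon^2}L+\lambda^2=\Delta J^2b_+^2+\lambda^2.$$

Their sum is therefore

$$O\big(\nu^4(Jb_+\sqrt\Delta+\lambda)\big)=o\big(\varepsilon_+\sqrt\Delta+b_+/L_+^2\big).$$

Let $M$ be the conditional expectation of their total sum given the past. It is a continuous martingale, and it differs from the current partial sum by $O(\lambda)$. Stop it when the increment bound of (P2) would first fail.

Over the whole horizon, the conditional means contribute at most

$$CL_+L^2\eta\varepsilon/g=CL_+L^2Jb_+/Q=o(b_+/L_+^2).$$

Finally, $a=gf_++O(b^4)$, and a block lasts $\lambda g$ in units of $t_+$. So the first terms in the angular part of Eq. (11) form a Riemann sum for the drift in (P2). Discretization, the first two blocks and the difference between $\arg z$ and $\psi_+$ contribute $O(L_+(\lambda+g))=o(b_+/L_+^2)$. This proves (P2).

**Proof of (P1).** From any state, (P1) at level $n$ and Lemma 2(a) produce condition (10) at time $S_n+\nu^4\tau$, except with probability $2b^{97}$. Three successive attempts all fail with probability at most $8b^{291}\ll b_+^{100}$. After the first success, Eq. (14) makes the system ready within time $\nu^4\tau$ and keeps it ready through time $S_{n+1}$.

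**Proof of (P3).** Here $a$ is constant. Run both copies for $l=\lceil\nu^4/\lambda\rceil$ blocks, which takes time $O(\nu^4g\,t_+)$. By the angular estimates just proved, with probability $1-o(1)$ their angles $\phi$ stay within $2b_+/L_+$ of each other.

Compare Eq. (13) for the two copies. The initial terms are $O(e^{-\nu^4})$, and the sums involving $a$ differ by $O(gb_+)$. Each sum involving $\beta$ has root mean square $O(b^{1.78}+\sqrt\lambda\,b^{1.4})$, since its first two terms have decayed. With probability $1-o(1)$, the radii $r_l$ therefore differ by at most $b^{1.77}$.

Rotate the second copy by the angle $\vartheta$, with $|\vartheta|\le2b_+/L_+$, that makes the two values of $\phi_l$ equal. During the next two blocks, both copies of level $n$ feel fields within $O(w\lambda)$ of the same constant field. Freezing costs $O(\sqrt L\lambda/b)=o(1)$. By Lemma 1(b), we can couple the paths to agree on block $l+1$ with probability $1-o(1)$.

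This coupling preserves the law of each copy. So Eq. (12) still shows that each $z$ moves by only $O(\lambda\varepsilon)$ during these two blocks, with probability $1-o(1)$. At their end:

- the bump positions agree;
- each trace with $j\le n$ differs by at most $2e^{-t_n/\tau_j}$;
- the top traces differ by $O(b^{1.77})$.

Since $w\sqrt\tau=b^{-1.75}$, (G1) removes these differences at cost $O(b^{0.02})$. By (G2), undoing the rotation over time $t_+$ costs $O(|\vartheta|/b_+)=O(1/L_+)$. The original paths can thus be made to agree after time $2t_+$ with probability $1-o(1)\ge p$. This completes the proof of the Proposition. ∎

### Proof of Theorem 1

The cue leaves $y_0(0)=1-e^{-1}$. By Eq. (6) and the radial estimates after it, $y_0(S_0)\to m_*$ in probability as $\gamma_0\to\infty$.

At time $S_n$, the traces above level $n$ are still almost blank. By Eq. (5),

$$\frac1{w_{n+1}}\Big|\sum_{j>n}w_jy_j(S_n)\Big|\le\frac{2(S_n+T_C)}{\tau_{n+1}}\le b_n^2 .$$

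We may therefore apply (P1) and then both parts of Lemma 2, starting at $S_n$. Except with probability $2b_n^{97}$, the trace $y_n$ moves by at most $b_n^{1/5}$ during $[S_n,S_{n+1}]$, and $|y_{n+1}-y_n|\lesssim\varepsilon_n$ at time $S_{n+1}$.

Both the errors and the failure probabilities are summable. For large $\gamma_0$ there is thus an event $\mathcal E$, with $\mathbb P(\mathcal E^c)\le b_0$, on which

$$|y_n(t)-m_*|\lesssim b_0^{1/5}\qquad\text{for all }n\text{ and all }t\in[S_n,S_{n+1}]. \tag{15}$$

It remains to pass this information down to the bump. Fix $t\in[S_n,S_{n+1}]$. For each $j<n$, apply (P1) and Lemma 2(a) on the window ending at $t$ of length $S_j+(N+j)^4\tau_{j+1}\le t/2$. Except with probability $2b_j^{97}$, this gives $|y_j(t)-y_{j+1}(t)|\lesssim\varepsilon_j$. Sum over $j$, use Eq. (15), and take $\gamma_0$ large enough that $k-w_0\le b_0$. We obtain

$$\sup_{t\ge S_0}\mathbb E|Z_t-km_*|^2\lesssim b_0^{2/5}. \tag{16}$$

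The diffusion on the circle in the constant total field $km_*$ has equilibrium $\Pi_0$. Choose $t_*$, depending only on $\delta,k,\sigma_1,\sigma_2$, so that it is within $\delta/2$ of equilibrium after time $t_*$ from any starting point. Girsanov's comparison on $[t-t_*,t]$ and Eq. (16) give

$$d_{TV}\big(\operatorname{law}(\theta_t),\Pi_0\big)\le\delta/2+C\sqrt{t_*}\,b_0^{1/5}\qquad(t\ge S_0+t_*).$$

For large $N$ this proves Eq. (3). ∎

### Proof of the Corollary

The path law with the second cue has a Girsanov density $D$ with respect to the law without it. This density satisfies $\mathbb E[D\mid\mathcal F_S]=1$ and $\mathbb ED^2\le e^{I_0^2T/\sigma^2}$. The second cue therefore changes the probability of $\mathcal E$ by at most

$$e^{I_0^2T/2\sigma^2}\Big(\mathbb E\big|1_{\mathcal E}-\mathbb P(\mathcal E\mid\mathcal F_S)\big|^2\Big)^{1/2}.$$

By martingale convergence this tends to zero as $S\to\infty$, uniformly in $\theta_{**}$. For large $S$, Eq. (15) thus fails with probability at most $2b_0$.

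For $t\ge2(S+T)$, all the windows used to obtain Eq. (16) lie after the second cue, and the estimates on them hold from any state. So Eq. (16) holds for these $t$, and Eq. (3) follows as before. ∎

## References

1. Compte A, Brunel N, Goldman-Rakic PS, Wang XJ. Synaptic mechanisms and network dynamics underlying spatial working memory in a cortical network model. *Cereb Cortex* 10:910–923 (2000).
2. Burak Y, Fiete IR. Fundamental limits on persistent activity in networks of noisy neurons. *PNAS* 109:17645–17650 (2012).
3. Itskov V, Hansel D, Tsodyks M. Short-term facilitation may stabilize parametric working memory trace. *Front Comput Neurosci* 5:40 (2011).
4. Kilpatrick ZP. Synaptic mechanisms of interference in working memory. arXiv:1706.05395 (2017).
5. Papadimitriou C, Ferdoash A, Snyder LH. Ghosts in the machine: memory interference from the previous trial. *J Neurophysiol* 113:567–577 (2015).
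6. Seeholzer A, Deger M, Gerstner W. Stability of working memory in continuous attractor networks under the control of short-term plasticity. *PLoS Comput Biol* 15:e1006928 (2019).
7. Cihak HL, Kilpatrick ZP. Multiscale motion and deformation of bumps in stochastic neural fields with dynamic connectivity. arXiv:2306.16537 (2023).
8. Benna MK, Fusi S. Computational principles of synaptic memory consolidation. *Nat Neurosci* 19:1697–1706 (2016).
9. Gauthier CE. Self attracting diffusions on a sphere and application to a periodic case. *Electron Commun Probab* 21:53 (2016).
10. Benaïm M, Ledoux M, Raimond O. Self-interacting diffusions. *Probab Theory Relat Fields* 122:1–41 (2002).
11. Bramson M, Kalikow S. Nonuniqueness in $g$-functions. *Israel J Math* 84:153–160 (1993).
12. Johansson A, Öberg A. Square summability of variations of $g$-functions and uniqueness of $g$-measures. *Math Res Lett* 10:587–601 (2003).
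13. Berger N, Hoffman C, Sidoravicius V. Nonuniqueness for specifications in $\ell^{2+\epsilon}$. arXiv:math/0312344.
14. Pearce PA. Mean-field bounds on the magnetization for ferromagnetic spin models. *J Stat Phys* 25:309–320 (1981).
15. Fröhlich J, Pfister C. On the absence of spontaneous symmetry breaking and of crystalline ordering in two-dimensional systems. *Commun Math Phys* 81:277–298 (1981).
16. Ginibre J. General formulation of Griffiths' inequalities. *Commun Math Phys* 16:310–328 (1970).
17. Tsybakov AB. *Introduction to Nonparametric Estimation.* Springer (2009).
18. Freedman DA. On tail probabilities for martingales. *Ann Probab* 3:100–118 (1975).
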